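# Consistent Sparsification of Linear Current Pose SLAM Takes Θ(min{n, κ^{4/3}}) Links per Landmark in the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how many links an accurate and consistent approximation of the current pose SLAM information matrix must keep. The setting is one robot and $n$ landmarks in a fixed dimension $d\ge2$, with linear relative measurements and independent Gaussian noises whose covariances have condition number at most $\kappa$. The exact posterior is sparsified once. For any fixed Kullback-Leibler loss per landmark, the worst-case number of links is $\Theta(n\min\{n,\kappa^{4/3}\})$. The upper bound also holds for any fixed relative error in the covariance. It does not depend on the length of the trajectory, the order of the observations or the sizes of the noises.**

## I. Introduction

A Gaussian estimate in information form is cheap to store when few pairs of states are linked, that is, when few off-diagonal blocks of its information matrix are nonzero. In Simultaneous Localisation and Mapping (SLAM), marginalising the past poses generally links all the landmarks seen from them.

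Vial, Durrant-Whyte and Bailey [1] introduced Conservative Sparsification (CS) to remove such links without making the estimate overconfident. CS finds the best consistent matrix with a supplied pattern, and the choice of pattern was left open. This raises a prior question: does an accurate sparse pattern exist at all, and what decides its size?

This paper shows that, for linear models, the worst-case size is decided by the shape of the noise ellipses. If each noise covariance has condition number at most $\kappa$, then order $\kappa^{4/3}$ links per landmark always suffice. Some trajectories need that many, up to the limit of a full matrix. In particular, $o(n^2)$ links can be guaranteed at a fixed accuracy exactly when $\kappa=o(n^{3/4})$. Robot heading, data association and the accumulation of error under repeated sparsification are not treated.

Section II reviews the model and earlier work. Section III states the result and explains the upper bound. Section IV constructs the trajectories for the lower bound. All proofs are in the Appendix.

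## II. Background and Related Work

### A. Current Pose SLAM

The poses and the $n\ge2$ landmarks are points of $\mathbb R^d$. The data are a prior on the first pose, odometry measuring the difference of consecutive poses, and observations measuring the difference of a landmark and a pose. Every landmark is observed at least once. The noises are independent and Gaussian. Each has its own positive definite covariance, whose largest eigenvalue is at most $\kappa$ times its smallest.

All poses but the last are marginalised. The information matrix $\mathbf Y_{tr}$ of the remaining $n+1$ nodes satisfies

$$x^T\mathbf Y_{tr}x=\min_{\text{past poses}}\ \sum_e r_e^T\boldsymbol\Omega_e r_e, \tag{1}$$

where $\boldsymbol\Omega_e$ is the inverse covariance of measurement $e$ and $r_e$ is the difference of the two states it compares. The prior compares the first pose with the origin.

The closest structural result is due to Frese [2], who showed under assumptions on the measurements that links decay exponentially with the distance travelled between observations. Such decay does not limit the number of links when landmarks are revisited in arbitrary orders, and dropping small entries need not be consistent.

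### B. Consistent Estimation

Following [1], an approximation $\mathbf Y_{sp}\succ0$ with unchanged mean is *consistent* if $\mathbf Y_{sp}\preceq\mathbf Y_{tr}$. CS minimises the Kullback-Leibler Divergence (KLD)

$$D(\mathbf Y_{sp})=\tfrac12\sum_i\psi(\nu_i),\qquad \psi(\nu)=\nu-1-\ln\nu, \tag{2}$$

where the $\nu_i$ are the eigenvalues of $\mathbf Y_{tr}^{-1}\mathbf Y_{sp}$.

The filter of Thrun et al. [3] is sparse but can be overconfident. Walter et al. [4] obtain consistency by discarding odometry. Later consistent methods select links by $\ell_1$ regularisation [5] or by a Chow-Liu tree [6]. These methods do not give a worst-case link count for a prescribed accuracy.

### C. Spectral Sparsification

We use the following theorem of Batson, Spielman and Srivastava [7]. Let $\mathbf Z=\sum_i v_iv_i^T$ be a finite sum with $v_i\in\mathbb R^m$, and let $0<\delta<1$. Then there are weights $c_i\ge0$, at most $\lceil m/\delta^2\rceil$ of them nonzero, with

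$$(1-\delta)^2\mathbf Z\preceq\sum_i c_iv_iv_i^T\preceq(1+\delta)^2\mathbf Z. \tag{3}$$

For $\kappa=1$, the matrix $\mathbf Y_{tr}$ is a grounded graph Laplacian in each coordinate, and Eqn. 3 gives $O(n)$ links. Related results cover Laplacian and totally positive Gaussian models [8], and connection Laplacians [9].

General matrix weights can be sparsified before marginalisation [10]. After marginalisation, however, the matrix need not be a matrix-weighted Laplacian [11, Sect. 11.2]. Enlarging every noise ellipse to a ball restores that structure, but can lose a factor $\kappa$ in the covariance. The present result reduces this factor to $1+\epsilon$ while keeping the link count linear in $n$.

### D. Methods used in this paper

The upper bound adapts the IMS localisation formula [12], volume sampling [13] and stratified random approximation [14]. Its notion of width is a block version of factor width [15]. The lower bound uses nearly singular measurements to perform arithmetic, in the spirit of Kyng and Zhang [16].

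## III. The Number of Links

### A. Problem Statement

Fix $d\ge2$ and a loss $\Delta>0$. Let $\mathcal L(n,\kappa)$ be the least number such that every problem of Section II-A has a consistent $\mathbf Y_{sp}$ with at most $\mathcal L(n,\kappa)$ links and $D(\mathbf Y_{sp})\le\Delta n$. Any pattern is allowed, so accidental zeros of $\mathbf Y_{tr}$ need not be kept. Our result is

$$\boxed{\ \mathcal L(n,\kappa)=\Theta\big(n\min\{n,\kappa^{4/3}\}\big)\ } \tag{4}$$

for all $n\ge2$ and $\kappa\ge1$, with constants depending only on $d$ and $\Delta$.

Theorem 1 provides, for $0<\epsilon\le1/2$, a matrix with $O(d^5\epsilon^{-5}\kappa^{4/3}n)$ links and

$$(1-\epsilon)\mathbf Y_{tr}\preceq\mathbf Y_{sp}\preceq\mathbf Y_{tr}. \tag{5}$$

Since $\psi(\nu)\le(1-\nu)^2$ on $[1/2,1]$, its KLD is at most $\epsilon^2dn$. Minimising Eqn. 2 over consistent matrices with the same pattern can only improve this. Keeping $\mathbf Y_{tr}$ itself uses at most $n^2$ links, so the upper bound in Eqn. 4 follows. Theorem 2 is the lower bound.

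### B. Problem Formulation

Measurements that involve no past pose are unaffected by marginalisation, and we set them aside. We regard the prior as an observation of the origin, and the last odometry step as an observation of the current pose.

List the observations made from past poses in time order, $t=1,\dots,N$. Let $z_t$ be the state seen by observation $t$, and let $\mathbf R_t$ be its noise covariance. For now the $z_t$ are treated as separate variables. Let $\mathbf Q_t$ be the total odometry covariance between observations $t$ and $t+1$, which is zero if they share a pose. With $m_t=\|\mathbf R_t^{-1}\|$ and $q_t=\|\mathbf Q_t\|$,

$$m_t^{-1}\mathbf I\preceq\mathbf R_t\preceq\kappa m_t^{-1}\mathbf I,\qquad \kappa^{-1}q_t\mathbf I\preceq\mathbf Q_t\preceq q_t\mathbf I. \tag{6}$$

Adding the dead-reckoned displacement to observation $t$ gives a measurement of $z_t$ minus the first pose. A *contrast* is a sequence $f_1,\dots,f_N\in\mathbb R^d$ with sum zero. Combining these measurements with coefficients $f_t$ cancels the first pose. The combination measures $f\cdot z=\sum_t f_t^Tz_t$ with variance

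$$\|f\|^2=\sum_{t=1}^N f_t^T\mathbf R_tf_t+\sum_{t=1}^{N-1}F_t^T\mathbf Q_tF_t,\qquad F_t=f_1+\dots+f_t. \tag{7}$$

Write $\|f\|_R^2$ and $\|f\|_Q^2$ for the two sums. For an interval $J$ of observations, let $\mathcal C_J$ be the space of contrasts supported in $J$, and define

$$Y_J(z)=\max\{(f\cdot z)^2: f\in\mathcal C_J,\ \|f\|\le1\}.$$

By least squares duality, $Y=Y_{[1,N]}$ is the contribution of these measurements to Eqn. 1. Also, $Y_J$ is the sum of $(f\cdot z)^2$ over any orthonormal basis of $\mathcal C_J$. Disjoint intervals have orthogonal spaces, so

$$\sum_B Y_B\le Y_J\quad\text{for disjoint intervals }B\subseteq J. \tag{8}$$

### C. Problem Reduction

A quadratic form has *width* $w$ if it is a finite sum of squares of linear forms, each involving at most $w$ states. By Eqn. 3, such a form can be approximated with $O(nw^2)$ links. The task is therefore to approximate $Y$ by a form of width $O(\kappa^{2/3})$.

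We measure an interval by

$$\mu(J)=\sum_{t\in J}m_t,\qquad \rho(J)=\sum_{t:\ t,t+1\in J}q_t,\qquad p(J)=\mu(J)\rho(J).$$

The number $p(J)$ compares the odometry drift with the precision of the observations. The trajectory is cut into blocks with $p\le\Gamma$, where $1\le\Gamma\le\kappa$. Two costs then arise.

1. To lose little information by discarding odometry, we must keep windows of about $\kappa/\sqrt\Gamma$ blocks intact.
2. A contrast in a window can be replaced by a sparse random contrast with the same mean. This takes a few observations per block, and about $\Gamma$ more to control the variance.

The width is thus about $\kappa/\sqrt\Gamma+\Gamma$, and the two terms balance at $\Gamma=\kappa^{2/3}$.

## IV. A Worst-Case Trajectory

The construction uses the first two coordinates of $\mathbb R^d$, with unit vectors $\mathbf e_1,\mathbf e_2$. Let $\ell\ge2$ be a power of two and $0<\beta<1$. Let $\mathbb F=\{v_1,\dots,v_\ell\}$ be the field of order $\ell$, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character.

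One landmark is called the *beacon*. A *group* consists of $\ell^2$ other landmarks, labelled by $\mathbb F^2$. For each group and each $(a,b)\in\mathbb F^2$, the robot makes one *pass*. The $t$-th landmark of this pass is $(v_t,av_t+b)$, and its sign is $\sigma_t=\chi(a^2v_t)$.

A pass has poses $u_1,\dots,u_{2\ell-1}$, and we write $u_0=u_{2\ell}$ for the beacon. Its measurements are as follows.

- For $1\le k\le2\ell$, the difference $u_k-u_{k-1}$ is measured with information $w_kw_k^T+\beta\ell^{-1}\mathbf I$. Here $w_{2t-1}=\ell^{1/4}\mathbf e_1+\sigma_t\mathbf e_2$ and $w_{2t}=\ell^{1/4}\mathbf e_1$. The first and last of these are beacon observations, and the rest are odometry.
- Pose $u_{2t-1}$ observes the $t$-th landmark, and each even pose observes the beacon. These have information $\mathbf e_2\mathbf e_2^T+\beta\ell^{-3/2}\mathbf I$.

All other measurements have a sufficiently small isotropic information. They are the prior, the odometry between passes and to the current pose, and one observation of each unused landmark. Every condition number is at most $3\ell^{3/2}/\beta$.

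### A. Results

The first coordinate of the robot accumulates a signed sum of $\ell$ landmark coordinates, so each pass creates about $\ell^2$ links. Two passes share at most one landmark besides the beacon, so these links do not cancel. Theorem 2 shows that an accurate consistent matrix must keep a constant fraction of them. Taking $\ell$ of order $\kappa^{2/3}$ matches the upper bound.

## V. Conclusion

For linear current pose SLAM with one robot, a single accurate and consistent sparsification takes $\Theta(\min\{n,\kappa^{4/3}\})$ links per landmark in the worst case. Bounded noise eccentricity therefore guarantees that a good pattern of linear size exists, however long the robot has travelled. The constants and the powers of $d$ and $\epsilon$ have not been optimised. The proof uses the fact that the marginalised poses form a chain, and it does not cover measurements between non-consecutive poses.

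## Appendix

This appendix proves the two theorems behind Eqn. 4. Lemmas 1 to 4 lead to the upper bound, and Lemmas 5 and 6 to the lower bound. Euclidean length is written $|\cdot|$.

For any interval $J$, Eqn. 6 and the Cauchy-Schwarz inequality give

$$\Big(\sum_{t\in J}|f_t|\Big)^2\le\mu(J)\sum_{t\in J}f_t^T\mathbf R_tf_t. \tag{9}$$

Hence $\|f\|_Q^2\le p(J)\|f\|_R^2$ on $\mathcal C_J$. Let $Y_J^0$ be defined as $Y_J$, but with the norm $\|\cdot\|_R$. Then

$$Y_J\le Y_J^0\le(1+p(J))Y_J. \tag{10}$$

**Lemma 1:** Let $\mathbf A$ be a $d\times M$ matrix of rank $d$, and let $\boldsymbol\Pi$ be the orthogonal projection onto its kernel.

(a) $\boldsymbol\Pi=\sum_c g_cg_c^T$ for finitely many $g_c\in\ker\mathbf A$, each with at most $d+1$ nonzero entries.

(b) For each $f\in\mathbb R^M$ there is a finitely valued random vector $\tilde f$ with at most $2d+1$ nonzero entries, mean $f$, and covariance at most $2|f|^2\boldsymbol\Pi$.

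*Proof:* (a) Let $\mathbf A_y$ be $\mathbf A$ with the row $y^T$ appended. Then

$$y^T\boldsymbol\Pi y=\det(\mathbf A_y\mathbf A_y^T)/\det(\mathbf A\mathbf A^T).$$

By the Cauchy-Binet formula, the numerator is a sum of squared minors. Each minor is a linear form in $d+1$ entries of $y$, and vanishes on the row space of $\mathbf A$.

(b) By scaling, assume $|f|=1$. Write $f=h+k$ with $k=\boldsymbol\Pi f$. If $k=0$, put $\tilde k=0$. Otherwise choose $c$ with probability $(g_c^Tk)^2/|k|^2$ and put $\tilde k=|k|^2g_c/(g_c^Tk)$. Its mean is $k$ and its second moment is at most $|k|^2\boldsymbol\Pi$.

Next apply (a) to $[\mathbf A,\,-\mathbf Ah]$, whose kernel has projection

$$\begin{bmatrix}\boldsymbol\Pi&0\\0&0\end{bmatrix}+\frac1{1+|h|^2}\begin{bmatrix}h\\1\end{bmatrix}\begin{bmatrix}h\\1\end{bmatrix}^T.$$

Write the resulting vectors with nonzero last entry as $\gamma_c(h_c,1)$. Each $h_c$ has at most $d$ nonzero entries. The last column shows that the numbers $(1+|h|^2)\gamma_c^2$ sum to one, and that $\tilde h=h_c$ drawn with these probabilities has mean $h$. The leading block shows that its covariance is at most $(1+|h|^2)\boldsymbol\Pi$. Take $\tilde f=\tilde h+\tilde k$, drawn independently. ■

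We apply Lemma 1 on an interval $B$ in the coordinates $\mathbf R_t^{1/2}f_t$, with $\mathbf A$ representing $f\mapsto\sum_{t\in B}f_t$. Part (a) says that $Y_B^0$ has width $d+1$. Part (b) applies to any sequence $f$ on $B$, whether or not it sums to zero. It gives an unbiased $\tilde f$ on at most $2d+1$ observations with

$$\operatorname{Var}(\tilde f\cdot z)\le2\|f\|_R^2\,Y_B^0(z). \tag{11}$$

**Lemma 2:** Let $J$ be partitioned into at most $s$ intervals, each with $p\le\gamma$. Let $f\in\mathcal C_J$ have $\|f\|=1$. Then some form $Z$ of width $6ds$ satisfies

$$(f\cdot z)^2\le Z(z)\le(f\cdot z)^2+\frac{2(1+\gamma)}sY_J(z).$$

*Proof:* Let $f_B$ be the restriction of $f$ to a part $B$. For each nonzero $f_B$, average $\lceil s\|f_B\|_R^2\rceil$ copies of its random replacement, with all draws independent. Let $\tilde f$ be the sum of these averages.

There are at most $2s$ draws, so $\tilde f$ uses at most $2s(2d+1)\le6ds$ observations. By Eqns. 11, 10 and 8,

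$$\operatorname{Var}(\tilde f\cdot z)\le\frac2s\sum_BY_B^0(z)\le\frac{2(1+\gamma)}sY_J(z).$$

Take $Z(z)=\mathbb E(\tilde f\cdot z)^2$. ■

**Defining Blocks and Windows:** Put $\Gamma=\kappa^{2/3}$ and let $0<\delta\le1/14$. Working from the left, partition the observations into *blocks* $B_0,B_1,\dots$, each as long as possible subject to $p(B_b)\le\Gamma$. This is possible because a single observation has $p=0$. For every block but the last, let $B_b^+$ be $B_b$ together with the next observation. Then $p(B_b^+)>\Gamma$.

Let $j$ be the least power of two with $j-2\ge12\Gamma/\delta$. For $c\in\mathbb Z$, the *window* $W_c$ is the union of the blocks $B_b$ with $c\le b<c+j$. Empty intervals contribute zero throughout.

**Lemma 3:** $(1-\delta)Y\le j^{-1}\sum_cY_{W_c}\le Y$.

*Proof:* Windows whose indices agree modulo $j$ are disjoint, so Eqn. 8 gives the upper bound.

For the lower bound, define

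$$\tau_t=\sum_b\frac{\mu(B_b^+\cap[1,t])}{\mu(B_b^+)},\qquad 0\le t\le N,$$

where sums over $b$ omit the last block. If $t\in B_b$, then $\tau_{t-1}$ and $\tau_t$ lie in $[b-1,b+1]$.

Put $L=j-2$. Let $\theta$ be the trapezoid of height one supported on $[0,L]$, with ramps of width $2\Gamma$. Thus $\int\theta^2\le\int\theta=L-2\Gamma$ and $\int(\theta')^2=1/\Gamma$. For a contrast $f$ and $a\in\mathbb R$, set

$$f_t^a=\theta(\tau_t-a)F_t-\theta(\tau_{t-1}-a)F_{t-1},$$

where $F_0=F_N=0$. Then $f^a\in\mathcal C_{W_{\lfloor a\rfloor}}$ and $\int f^a\,da=(L-2\Gamma)f$. Expanding Eqn. 7 gives

$$\int\|f^a\|^2da=\|f\|^2\int\theta^2+\sum_t\omega_t\,F_t^T\mathbf R_tF_{t-1}, \tag{12}$$

where

$$\omega_t=\int\big(\theta(\tau_t-a)-\theta(\tau_{t-1}-a)\big)^2da\le\frac{(\tau_t-\tau_{t-1})^2}\Gamma\le\frac2\Gamma\sum_{b:\,t\in B_b^+}\frac{m_t^2}{\mu(B_b^+)^2}.$$

The last step holds because $t$ lies in at most two of the $B_b^+$.

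Let $M_b$ be the largest of $|F_t|$ and $|F_{t-1}|$ over $t\in B_b^+$. By Eqn. 6, the last sum in Eqn. 12 is at most

$$\frac2\Gamma\sum_b\frac{\kappa M_b^2}{\mu(B_b^+)}.$$

Now $M_b$ is at most $\sum_{t\in B_b^+}|f_t|$ plus the least $|F_t|$ with $t,t+1\in B_b^+$. Eqns. 6 and 9 therefore give

$$M_b^2\le\frac{2\kappa}{\rho(B_b^+)}\sum_{t:\ t,t+1\in B_b^+}F_t^T\mathbf Q_tF_t+2\mu(B_b^+)\sum_{t\in B_b^+}f_t^T\mathbf R_tf_t.$$

Each odometry term occurs for at most one $b$, and each observation term for at most two. Since $p(B_b^+)>\Gamma$ and $\kappa\le\kappa^2/\Gamma=\Gamma^2$,

$$\sum_b\frac{\kappa M_b^2}{\mu(B_b^+)}\le\frac{2\kappa^2}\Gamma\|f\|_Q^2+4\kappa\|f\|_R^2\le4\Gamma^2\|f\|^2.$$

Hence $\int\|f^a\|^2da\le(L+6\Gamma)\|f\|^2$. By the Cauchy-Schwarz inequality,

$$(L-2\Gamma)^2(f\cdot z)^2\le\Big(\int\|f^a\|\,Y_{W_{\lfloor a\rfloor}}(z)^{1/2}da\Big)^2\le(L+6\Gamma)\|f\|^2\sum_cY_{W_c}(z).$$

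Maximising over $\|f\|\le1$ finishes the proof, because

$$\frac{(L-2\Gamma)^2}{(L+2)(L+6\Gamma)}\ge1-\frac{12\Gamma}L\ge1-\delta.\qquad■$$

**Lemma 4:** For each window $W=W_c$ there is a form $Z_W$ of width $O(d^2\Gamma\delta^{-3/2})$ with $Y_W\le Z_W\le(1+2\delta)Y_W$.

*Proof:* For $t$ in a block $B_b$ with first element $t_0$, define

$$\phi(t)=b+\frac{\mu([t_0,t])-m_t/2}{2\mu(B_b)}+\frac{\rho([t_0,t])}{2\rho(B_b)},$$

omitting the last term if $\rho(B_b)=0$. The map $\phi$ is increasing and sends $B_b$ into $(b,b+1)$. If $I=[t,t']\subseteq B_b$ has $p(I)>0$, then

$$\phi(t')-\phi(t)\ge\frac{\mu(I)}{4\mu(B_b)}+\frac{\rho(I)}{2\rho(B_b)}\ge\sqrt{\frac{p(I)}{2\Gamma}}.$$

So the preimage of a half-open dyadic interval of length $h\le1$ has $p\le2\Gamma h^2$.

The *cells of level $k$* are the preimages of the $2^k$ equal half-open parts of $[c,c+j)$. Each is a union of at most $j$ intervals with $p\le2\Gamma4^{-k}$. Let $K$ be the least integer with $2\Gamma j^24^{-K}\le\delta$. Cells of level $K$ then have $p\le\delta$.

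If a cell $J$ has children $J'$ and $J''$, then $\mathcal C_{J'}\oplus\mathcal C_{J''}$ is the kernel of $f\mapsto\sum_{t\in J'}f_t$ on $\mathcal C_J$. Its codimension is at most $d$. Thus $Y_J-Y_{J'}-Y_{J''}$ is a sum of at most $d$ squares $(f\cdot z)^2$ with $f\in\mathcal C_J$ and $\|f\|=1$. Repeating this expresses $Y_W$ as these squares, over all cells of levels $k<K$, plus the forms $Y_J$ of level $K$.

Replace each form $Y_J$ of level $K$ by $Y_J^0$. Replace each square using Lemma 2, with

$$s=\max\{j,\lceil2d(K+3\Gamma)/\delta\rceil\}.$$

No term decreases. Applying Eqn. 8 at each level, the total increase is at most

$$\Big(\delta+\frac{2d}s\sum_{k=0}^{K-1}(1+2\Gamma4^{-k})\Big)Y_W\le2\delta Y_W.$$

Finally, $j=O(\Gamma/\delta)$ and $K=O(\log(\Gamma/\delta))=O(\Gamma\delta^{-1/2})$. The width $6ds$ is therefore as claimed. ■

**Theorem 1:** For every problem of Section II-A and every $0<\epsilon\le1/2$, some $\mathbf Y_{sp}$ with at most $Cd^5\epsilon^{-5}\kappa^{4/3}n$ links satisfies Eqn. 5. Here $C$ is an absolute constant.

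*Proof Outline:* The lemmas give a form of small width. Eqn. 3 then keeps only $O(n)$ of its terms.

*Proof:* Take $\delta=\epsilon/7$. In $j^{-1}\sum_cZ_{W_c}$, replace each $z_t$ by the state it denotes, or by zero for the origin. Add back the measurements set aside in Section III-B, which have width two. By Lemmas 3 and 4, the resulting matrix $\mathbf Z$ has width $w=O(d^2\kappa^{2/3}\epsilon^{-3/2})$, and

$$(1-\delta)\mathbf Y_{tr}\preceq\mathbf Z\preceq(1+2\delta)\mathbf Y_{tr}.$$

Apply Eqn. 3 to its squares and divide by $(1+2\delta)(1+\delta)^2$. The result lies between $(1-7\delta)\mathbf Y_{tr}$ and $\mathbf Y_{tr}$. It has at most $\lceil d(n+1)/\delta^2\rceil$ terms, each creating fewer than $w^2$ links. ■

**Restricting the Worst-Case Trajectory:** Suppose the groups of Section IV contain $n'$ landmarks in total. Give these landmarks the states $\xi_i\mathbf e_2$, and set every other retained state, including the beacon, to zero. Let $\mathbf Y$ be the $n'\times n'$ principal submatrix of $\mathbf Y_{tr}$ acting on $\xi$.

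Within a pass, write $\xi_{(t)}$ for the value at its $t$-th landmark, and put $S_t=\sum_{i\le t}\sigma_i\xi_{(i)}$. Define the symmetric matrix $\mathbf H$ by

$$\sum_{\text{passes}}S_\ell^2=\xi^T(\ell\mathbf I+\mathbf H)\xi.$$

**Lemma 5:** $\mathbf H$ has zero diagonal and entries in $\{0,\pm1\}$. It has the eigenvalue $0$ with multiplicity $n'/\ell$, and each of $\pm\ell$ with multiplicity $n'(1-1/\ell)/2$.

*Proof:* Consider one group. Each landmark lies on $\ell$ passes, and two landmarks share at most one pass. This gives the entries.

Write $\xi(v,w)=\ell^{-1}\sum_{\alpha,\omega}\hat\xi(\alpha,\omega)\chi(\alpha v+\omega w)$, an orthogonal change of variables. For pass $(a,b)$, summing over $v$ gives $S_\ell=\sum_\omega\hat\xi(a^2+\omega a,\omega)\chi(\omega b)$. Hence

$$\sum_{a,b}S_\ell^2=\ell\sum_{a,\omega}\hat\xi(a^2+\omega a,\omega)^2.$$

In characteristic two, $a\mapsto a^2+\omega a$ is bijective for $\omega=0$ and two-to-one otherwise. This gives the eigenvalues. ■

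**Lemma 6:** With $\mathbf G=(\ell\mathbf I+\mathbf H)/(4\ell-1)$, we have $\mathbf G\preceq\mathbf Y\preceq\mathbf G+42\beta\mathbf I$.

*Proof:* First drop all isotropic terms from Eqn. 1. In one pass, write $u_k=\ell^{-1/4}g_k\mathbf e_1+h_k\mathbf e_2$. The cost is the sum of the squares of $4\ell-1$ residuals,

$$r_k=w_k^T(u_k-u_{k-1}),\qquad s_{2t-1}=h_{2t-1}-\xi_{(t)},\qquad s_{2t}=h_{2t},$$

where $r$ has indices $1,\dots,2\ell$ and $s$ has indices $1,\dots,2\ell-1$. With $s_0=0$, they satisfy

$$\sum_kr_k-\sum_t\sigma_t(s_{2t-1}-s_{2t-2})=S_\ell.$$

Any residuals satisfying this equation are attained, by solving first for $h$ and then for $g$. All its coefficients are $\pm1$. The minimum cost is therefore $S_\ell^2/(4\ell-1)$, with every residual of magnitude $e=|S_\ell|/(4\ell-1)$. Summing over passes proves $\mathbf G\preceq\mathbf Y$.

For the upper bound, evaluate the dropped terms at these minimisers. Let $t=\lceil k/2\rceil$. Then $|h_k-h_{k-1}|\le|\xi_{(t)}|+2e$. The increment $g_k-g_{k-1}$ is within $3e$ of $-\sigma_t\xi_{(t)}$ for odd $k$, and has magnitude $e$ for even $k$. So

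$$|u_k-u_{k-1}|^2\le4\xi_{(t)}^2+36e^2,\qquad |g_k|\le|S_t|+|S_\ell|.$$

All passes use the same ordering of $\mathbb F$. Lemma 5 applied to a truncation of $\xi$ thus gives $\sum_{\text{passes}}S_t^2\le2\ell|\xi|^2$ for every $t$. In particular, $\sum_{\text{passes}}e^2\le2|\xi|^2/(9\ell)$. Also $\sum_{\text{passes}}\sum_t\xi_{(t)}^2=\ell|\xi|^2$.

The isotropic parts of the two listed kinds of measurement therefore cost at most

$$\beta\ell^{-1}\sum_{\text{passes}}\sum_k|u_k-u_{k-1}|^2\le\beta\ell^{-1}(8\ell+16)|\xi|^2\le24\beta|\xi|^2$$

and

$$\beta\sum_{\text{passes}}\sum_k\big(\ell^{-2}g_k^2+\ell^{-3/2}e^2\big)\le17\beta|\xi|^2.$$

The minimisers are linear in $\xi$. The remaining measurements can therefore be chosen weak enough to cost at most $\beta|\xi|^2$ for all $\xi$. ■

**Theorem 2:** For each $\Delta>0$ there is $c_\Delta>0$ with the following property. For all $d\ge2$, $n\ge2$ and $\kappa\ge1$, there is a problem of Section II-A in which every consistent $\mathbf Y_{sp}$ with $D(\mathbf Y_{sp})\le\Delta n$ has at least $c_\Delta\,n\min\{n,\kappa^{4/3}\}$ links.

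*Proof Outline:* Consistency forces the approximation to be small on the kernel of $\mathbf G$. A sparse matrix has nearly the same trace on that kernel as on the top eigenspace, so it is small there too.

*Proof:* Choose $0<\eta<1/40$ with $\psi(40\eta)>16\Delta$, and put $\beta=\eta/42$. Suppose first that some power of two $\ell\ge1/\eta$ satisfies

$$\ell^2\le n-1,\qquad 3\ell^{3/2}/\beta\le\kappa.$$

Take the largest such $\ell$, and use Section IV with as many groups as fit. Then $n'\ge n/2$ and $\ell^2\ge c'_\Delta\min\{n,\kappa^{4/3}\}$ for some $c'_\Delta>0$.

Let $\mathbf Y_{sp}$ be consistent, with $E\le\eta n'\ell^2$ links. Let $\mathbf X$ be its principal submatrix on $\xi$. By Lemmas 5 and 6,

$$0\preceq\mathbf X\preceq\mathbf G+\eta\mathbf I\preceq\mathbf I.$$

The matrix $\mathbf M=\mathbf I-\mathbf H/\ell$ is positive semi-definite and has trace $n'$. Also $\operatorname{tr}(\mathbf G\mathbf M)=n'/(4\ell-1)\le\eta n'/3$. Hence $\operatorname{tr}(\mathbf X\mathbf M)\le4\eta n'/3$.

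The matrix $\mathbf X$ has at most $2E$ nonzero off-diagonal entries, and $\operatorname{tr}\mathbf X^2\le\operatorname{tr}\mathbf X$. By the Cauchy-Schwarz inequality,

$$\ell^{-1}\operatorname{tr}(\mathbf X\mathbf H)\le\ell^{-1}\sqrt{2E\operatorname{tr}\mathbf X}\le\tfrac12\operatorname{tr}\mathbf X+E/\ell^2.$$

Adding the last two bounds gives $\operatorname{tr}\mathbf X\le5\eta n'$.

The eigenspace of $\mathbf H$ for the eigenvalue $\ell$ has dimension $v\ge n'/4$, and the compression of $\mathbf Y$ to it is at least $\mathbf I/2$. On this space, the generalised eigenvalues of $\mathbf X$ relative to $\mathbf Y$ have mean at most $2\operatorname{tr}\mathbf X/v\le40\eta$. By interlacing, so do the $v$ smallest eigenvalues of $\mathbf Y_{tr}^{-1}\mathbf Y_{sp}$. Since $\psi$ is nonnegative, convex and decreasing on $(0,1]$,

$$D(\mathbf Y_{sp})\ge\frac v2\psi(40\eta)\ge\frac n{16}\psi(40\eta)>\Delta n.$$

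Thus more than $\eta n'\ell^2$ links are needed, as required.

If there is no such $\ell$, then $\min\{n,\kappa^{4/3}\}$ is bounded in terms of $\Delta$, and it is enough to force $n/2$ links. Let a single pose observe every landmark once with unit covariance, and give it prior information $\eta'\mathbf I$. With fewer than $n/2$ links, some landmark has no link at all.

Let $x$ translate every node by $\mathbf e_1$. The first diagonal entry of that landmark in $\mathbf Y_{sp}$ is at most $x^T\mathbf Y_{sp}x\le x^T\mathbf Y_{tr}x=\eta'$, while the same entry of $\mathbf Y_{tr}$ is one. So some $\nu_i\le\eta'$, and $D(\mathbf Y_{sp})>\Delta n$ once $\eta'$ is small enough. ■
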